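# A Short Proof of the Existence Theorem for Interval Reduced-Order Switched Positive Observers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Otsuka, Kakehi and Ignaciuk gave four conditions on a nonnegative gain under which a switched positive linear system with interval uncertainty, output matrix $[I_p\ 0]$ and a bounded trajectory has a positive interval observer of order $n-p$. When initialized at nonnegative states, the observer encloses the system state in an interval of bounded width under arbitrary switching. In this paper, their theorem is proved under the same hypotheses by a shorter, self-contained argument. One two-sided differential inequality compares the system directly with the observer, and a scalar inequality bounds the width. No auxiliary observers, solution formulas or stability theorems for switched systems are required. The same argument covers the discrete-time and non-switched cases. Two small examples are included.

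## 1. INTRODUCTION

The state of a positive system stays in the nonnegative orthant [1], and it is natural to ask the same of its estimates. When the model is uncertain, a single estimate can be replaced by guaranteed lower and upper ones. Such interval observers go back to Gouzé, Rapaport and Hadj-Sadok [2] and are surveyed in [3]. Full-order designs for uncertain positive systems are treated in [4], and reduced-order designs for time-delay systems in [5]. Recently, Ohlin, Rantzer and Tegling [6] studied when the ordering of the state and its nonnegative lower and upper estimates is preserved under feedback, for full-order observers of a known discrete-time system.

In a switched positive system, the dynamics also change among finitely many modes [7]. Otsuka, Kakehi and Ignaciuk [8] combined arbitrary switching, interval uncertainty and order reduction in one design. The proof of their main result [8, Theorem 1], which is the only earlier proof of it known to us, has two parts:

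(i) For the enclosure, two auxiliary observers are built from the unknown true matrices. The solutions of all four observers are expanded along the switching sequence and compared by means of two cited lemmas on matrix exponentials. A separate error analysis then places the state between the auxiliary estimates.

(ii) For the bound on the width, two standard facts are invoked: a common linear copositive Lyapunov function gives stability under arbitrary switching, and this stability gives a bounded response to a bounded input.

The aim of this paper is to replace both parts by direct calculation. We observe that the state matrix and the input matrix of each observer come from a single matrix, which bounds the true dynamics entrywise and acts on the nonnegative system state. Consequently, the quantity being estimated is itself a supersolution of the lower observer equation and a subsolution of the upper one. Subtracting these equations replaces part (i). Part (ii) becomes a scalar inequality, which also gives an explicit bound. The only tool is an elementary sign lemma, proved below.

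The underlying techniques are classical. The reduced coordinate is Luenberger's [9]. The sign lemma and its first-crossing proof belong to the theory of differential inequalities [10]. Proving that estimation errors keep their sign is the usual method for interval observers [2–4, 11], and linear copositive functions are standard for switched positive systems [7, 12]. The observers and the existence conditions are those of [8]. Our contribution is the shorter proof, based on relations (3) and (4) below.

Section 2 proves the continuous-time theorem. Section 3 proves the discrete-time version, which is stated without proof in [8]. Section 4 contains examples, and Section 5 concludes.

We use the following notation:

- Inequalities between vectors or matrices, including strict ones, are entrywise.
- $\mathbf R_+^{n\times m}$ is the set of nonnegative $n\times m$ matrices.
- $I_n$ is the identity matrix, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm.
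- A square matrix is *Metzler* if its off-diagonal entries are nonnegative, *Hurwitz* if its eigenvalues have negative real parts, and *Schur* if its eigenvalues have modulus less than one.

## 2. CONTINUOUS-TIME INTERVAL REDUCED-ORDER POSITIVE OBSERVERS

The system to be observed is

$$\dot x(t)=A_{\sigma(t)}x(t),\qquad x(0)=x_0,\qquad y(t)=[I_p\ \ 0]\,x(t), \tag{1}$$

where $x(t)\in\mathbf R^n$ and $y(t)\in\mathbf R^p$. The switching signal $\sigma:[0,\infty)\to\{1,\dots,N\}$ may be any measurable function, and in particular any piecewise constant one. Solutions are locally absolutely continuous, and relations involving derivatives hold almost everywhere.

**Assumption 1:** There are known bounds such that, for $i=1,\dots,N$,

(i) $0\le\underline x_0\le x_0\le\overline x_0$,

(ii) $\underline A_i\le A_i\le\overline A_i$,

(iii) $\underline A_i$ is Metzler.

**Definition 1:** Partition the state and the system matrices as

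$$x=\begin{bmatrix}x^1\\x^2\end{bmatrix},\qquad A_i=\begin{bmatrix}A_i^{11}&A_i^{12}\\A_i^{21}&A_i^{22}\end{bmatrix},$$

with $x^1=y$ and $A_i^{11}\in\mathbf R^{p\times p}$. The bounds in Assumption 1 are partitioned in the same way.

**Definition 2:** For a gain $L\in\mathbf R_+^{(n-p)\times p}$, set

$$\begin{aligned}
\underline{\hat A}_i&:=\underline A_i^{22}-L\overline A_i^{12},&\qquad \underline G_i&:=\underline{\hat A}_iL+\underline A_i^{21}-L\overline A_i^{11},\\
\overline{\hat A}_i&:=\overline A_i^{22}-L\underline A_i^{12},& \overline G_i&:=\overline{\hat A}_iL+\overline A_i^{21}-L\underline A_i^{11},
\end{aligned}$$

$$F:=[-L\ \ I_{n-p}],\qquad \hat C:=\begin{bmatrix}0\\I_{n-p}\end{bmatrix},\qquad \hat D:=\begin{bmatrix}I_p\\L\end{bmatrix}.$$

An observer is called *positive* if its state matrices are Metzler and its input, output and feedthrough matrices are nonnegative.

We first prove the sign lemma.

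**Lemma 1:** Let $M_1,\dots,M_N$ be Metzler and let $v$ be locally absolutely continuous. If $\dot v\ge M_\sigma v$ and $v(0)\ge0$, then $v(t)\ge0$ for all $t\ge0$.

**Proof:** Let $c$ be the largest absolute row sum of the matrices $M_i$. For $\varepsilon>0$, the function $w:=v+\varepsilon e^{ct}\mathbf 1$ satisfies $\dot w\ge M_\sigma w$ and $w(0)>0$. Suppose that $T$ is the first time at which a component of $w$, say $w_j$, vanishes. On $[0,T]$ we have $w\ge0$, so $\dot w_j\ge(M_\sigma)_{jj}w_j\ge-cw_j$. Hence $w_j(T)\ge e^{-cT}w_j(0)>0$, a contradiction. Thus $w>0$ at all times, and letting $\varepsilon\to0$ gives $v\ge0$. □

The following is the main theorem of [8].

**Theorem 1:** Let Assumption 1 hold and let the trajectory $x(t)$ of (1) be bounded. Suppose that $L\in\mathbf R_+^{(n-p)\times p}$ and the initial states $\omega_0^\ell,\omega_0^u\ge0$ satisfy:

(i) $\underline{\hat A}_i$ is Metzler for all $i$,

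(ii) $\underline G_i\ge0$ for all $i$,

(iii) there is a vector $\lambda>0$ with $(\overline{\hat A}_i)^{\mathrm T}\lambda<0$ for all $i$,

(iv) $\omega_0^\ell\le\underline x_0^2-L\overline x_0^1$ and $\overline x_0^2-L\underline x_0^1\le\omega_0^u$.

Then the observers of order $n-p$

$$\begin{aligned}
\dot\omega^\ell&=\underline{\hat A}_\sigma\omega^\ell+\underline G_\sigma y,&\quad\omega^\ell(0)&=\omega_0^\ell,&\quad\hat x^\ell&:=\hat C\omega^\ell+\hat Dy,\\
\dot\omega^u&=\overline{\hat A}_\sigma\omega^u+\overline G_\sigma y,&\omega^u(0)&=\omega_0^u,&\hat x^u&:=\hat C\omega^u+\hat Dy
\end{aligned}$$

are positive, and $\omega_0^\ell\le\omega_0^u$. Under arbitrary switching,

$$0\le\hat x^\ell(t)\le x(t)\le\hat x^u(t)\qquad(t\ge0),$$

and $\xi:=\hat x^u-\hat x^\ell$ is bounded.

**Proof:** Since $FA_i=[\,A_i^{21}-LA_i^{11}\quad A_i^{22}-LA_i^{12}\,]$ and $L\ge0$, we have

$$\underline B_i:=[\,\underline A_i^{21}-L\overline A_i^{11}\quad\underline{\hat A}_i\,]\ \le\ FA_i\ \le\ [\,\overline A_i^{21}-L\underline A_i^{11}\quad\overline{\hat A}_i\,]=:\overline B_i. \tag{2}$$

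In these terms, Definition 2 reads

$$\underline{\hat A}_i=\underline B_i\hat C,\qquad\underline G_i=\underline B_i\hat D,\qquad\overline{\hat A}_i=\overline B_i\hat C,\qquad\overline G_i=\overline B_i\hat D. \tag{3}$$

As $\hat C,\hat D\ge0$, it follows that $\overline{\hat A}_i\ge\underline{\hat A}_i$ and $\overline G_i\ge\underline G_i$. By (i) and (ii), both observers are therefore positive.

*Claim 1:* $0\le\hat x^\ell\le x\le\hat x^u$.

*Proof of Claim 1:* Each $A_i\ge\underline A_i$ is Metzler, so $x\ge0$ by Lemma 1. Put $z:=Fx=x^2-Ly$, so that $x=\hat Cz+\hat Dy$ and $\dot z=FA_\sigma x$. Multiplying (2) by $x\ge0$ and using (3) gives

$$\underline{\hat A}_\sigma z+\underline G_\sigma y\ \le\ \dot z\ \le\ \overline{\hat A}_\sigma z+\overline G_\sigma y. \tag{4}$$

The observer equations, together with $\underline G_\sigma y\ge0$ and (4), now yield

$$\dot\omega^\ell\ge\underline{\hat A}_\sigma\omega^\ell,\qquad \dot z-\dot\omega^\ell\ge\underline{\hat A}_\sigma(z-\omega^\ell),\qquad \dot\omega^u-\dot z\ge\overline{\hat A}_\sigma(\omega^u-z). \tag{5}$$

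By (iv) and $L\ge0$, we have $0\le\omega_0^\ell\le z(0)\le\omega_0^u$. Applying Lemma 1 to each inequality in (5) gives

$$0\le\omega^\ell\le z\le\omega^u. \tag{6}$$

Multiplying by $\hat C\ge0$ and adding $\hat Dy\ge0$ proves the claim.

*Claim 2:* $\xi$ is bounded.

*Proof of Claim 2:* By (iii), there is an $\alpha>0$ with $\lambda^{\mathrm T}\overline{\hat A}_i\le-\alpha\lambda^{\mathrm T}$ for all $i$. Since $y$ is bounded, there is a $\beta$ with $\lambda^{\mathrm T}\overline G_iy(t)\le\beta$ for all $i$ and $t$. As $\omega^u\ge0$, the function $V:=\lambda^{\mathrm T}\omega^u$ satisfies

$$\dot V\le-\alpha V+\beta.$$

Thus $e^{\alpha t}(V-\beta/\alpha)$ is nonincreasing, and $V\le\max\{V(0),\beta/\alpha\}$. By (6),

$$\|\xi\|=\|\omega^u-\omega^\ell\|\le\mathbf 1^{\mathrm T}\omega^u\le\frac{\max\{\lambda^{\mathrm T}\omega_0^u,\ \beta/\alpha\}}{\min_j\lambda_j}. \tag{7}$$

This proves Claim 2 and the theorem. □

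**Remark 1:** The last two inequalities in (5) use neither (ii) nor the signs of the initial observer states. Hence, under Assumption 1 and $L\ge0$, conditions (i) and (iv) alone give $\hat x^\ell\le x\le\hat x^u$. The intermediate comparison in [8], which places $\omega^\ell$ below the state of an auxiliary observer with the true matrices, can fail in this generality. For example, take $N=p=1$, $L=0$, $\underline A_1=\operatorname{diag}(0,-2)$, $A_1=\overline A_1=\operatorname{diag}(0,-1)$ and $\omega_0^\ell=-1$. Then $\omega^\ell(t)=-e^{-2t}$ exceeds the auxiliary state $-e^{-t}$ for $t>0$. That comparison is therefore not implicit in the present argument.

The non-switched result [8, Corollary 1] follows.

**Corollary 1:** For $N=1$, Theorem 1 remains true if (iii) is replaced by the condition that $\overline{\hat A}_1$ is Hurwitz.

**Proof:** The matrix $M:=(\overline{\hat A}_1)^{\mathrm T}$ is Metzler and Hurwitz. The solution of $\dot v=Mv$, $v(0)=\mathbf 1$, decays exponentially and is nonnegative by Lemma 1. Hence $\lambda:=\int_0^\infty v(t)\,dt$ is positive and satisfies $M\lambda=-\mathbf 1$, which gives (iii). □

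## 3. DISCRETE-TIME INTERVAL REDUCED-ORDER POSITIVE OBSERVERS

Write $v^+(k):=v(k+1)$. For an arbitrary signal $\sigma:\{0,1,\dots\}\to\{1,\dots,N\}$, the system is now

$$x^+=A_\sigma x,\qquad x(0)=x_0,\qquad y=[I_p\ \ 0]\,x. \tag{8}$$

**Assumption 2:** Parts (i) and (ii) of Assumption 1 hold, and $\underline A_i\ge0$ for all $i$.

Definitions 1 and 2 are unchanged. A discrete-time observer is *positive* if all its matrices are nonnegative.

**Theorem 2:** Let Assumption 2 hold and let the trajectory $x(k)$ of (8) be bounded. Suppose that $L\in\mathbf R_+^{(n-p)\times p}$ and $\omega_0^\ell,\omega_0^u\ge0$ satisfy conditions (ii) and (iv) of Theorem 1, together with:

(i′) $\underline{\hat A}_i\ge0$ for all $i$,

(iii′) there is a vector $\lambda>0$ with $(\overline{\hat A}_i-I_{n-p})^{\mathrm T}\lambda<0$ for all $i$.

Then the observers

$$(\omega^\ell)^+=\underline{\hat A}_\sigma\omega^\ell+\underline G_\sigma y,\qquad(\omega^u)^+=\overline{\hat A}_\sigma\omega^u+\overline G_\sigma y,$$

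with initial states and estimates as in Theorem 1, are positive, and $\omega_0^\ell\le\omega_0^u$. Under arbitrary switching, $0\le\hat x^\ell(k)\le x(k)\le\hat x^u(k)$ for all $k\ge0$, and $\xi:=\hat x^u-\hat x^\ell$ is bounded.

**Proof:** Relations (2) and (3) are algebraic, and with (i′) and (ii) they give positivity of the observers. If $M_i\ge0$, $v^+\ge M_\sigma v$ and $v(0)\ge0$, then $v\ge0$ by induction. With this fact in place of Lemma 1, and shifts in place of derivatives, the proof of Claim 1 applies unchanged.

By (iii′), choose $\alpha\in(0,1)$ with $\lambda^{\mathrm T}\overline{\hat A}_i\le(1-\alpha)\lambda^{\mathrm T}$ for all $i$. With $V$ and $\beta$ as in Claim 2, we have $V^+\le(1-\alpha)V+\beta$. Induction gives $V\le\max\{V(0),\beta/\alpha\}$, and (7) follows. □

**Remark 2:** In [8], nonnegativity of the initial observer states appears in Theorem 1, in the design procedure and in both examples, but it is not repeated in the discrete-time statements. It is needed there as well: for $L=0$, the lower block of $\hat x^\ell(0)$ equals $\omega_0^\ell$.

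**Corollary 2:** For $N=1$, Theorem 2 remains true if (iii′) is replaced by the condition that $\overline{\hat A}_1$ is Schur.

**Proof:** The matrix $M:=(\overline{\hat A}_1)^{\mathrm T}$ is nonnegative and Schur. Hence $\lambda:=\sum_{k\ge0}M^k\mathbf 1\ge\mathbf 1$ satisfies $(M-I_{n-p})\lambda=-\mathbf 1$. □

## 4. EXAMPLES

Two examples with $n=2$, $p=1$ and $N=2$ illustrate the quantities in the proofs.

### 4.1. Continuous-Time Case

Let $\underline x_0=[0\ \ 1]^{\mathrm T}$, $\overline x_0=[2\ \ 2]^{\mathrm T}$ and

$$\underline A_1=\begin{bmatrix}-3&1\\1&-3\end{bmatrix},\quad\overline A_1=\begin{bmatrix}-2&2\\2&-2\end{bmatrix},\quad\underline A_2=\begin{bmatrix}-4&1\\2&-2\end{bmatrix},\quad\overline A_2=\begin{bmatrix}-3&1\\3&-1\end{bmatrix}.$$

Since $x\ge0$ and $\mathbf 1^{\mathrm T}\overline A_i=0$, every admissible trajectory satisfies $\mathbf 1^{\mathrm T}x\le4$. For $L=1/2$, relations (2) and (3) give:

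| $i$ | $\underline B_i$ | $\overline B_i$ | $\underline{\hat A}_i$ | $\underline G_i$ | $\overline{\hat A}_i$ | $\overline G_i$ |
|---|---|---|---|---|---|---|
| 1 | $[2,\ -4]$ | $[7/2,\ -5/2]$ | $-4$ | $0$ | $-5/2$ | $9/4$ |
| 2 | $[7/2,\ -5/2]$ | $[5,\ -3/2]$ | $-5/2$ | $9/4$ | $-3/2$ | $17/4$ |

The conditions of Theorem 1 hold with $\omega_0^\ell=0$, $\omega_0^u=2$ and $\lambda=1$. Taking $\alpha=3/2$ and $\beta=17$ in (7) gives $\|\xi(t)\|\le34/3$ for every admissible system and switching signal.

### 4.2. Discrete-Time Case

Replace the matrix bounds above by the nonnegative matrices $I_2+\underline A_i/4$ and $I_2+\overline A_i/4$, keeping $L$ and the initial data. Again $\mathbf 1^{\mathrm T}x\le4$. The state coefficients of the lower observer become $0$ and $3/8$, those of the upper observer become $3/8$ and $5/8$, and all input coefficients are divided by four. Theorem 2 applies with $\lambda=1$, $\alpha=3/8$ and $\beta=17/4$, so $\|\xi(k)\|\le34/3$.

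## 5. CONCLUDING REMARKS

The existence theorem of [8] has been derived from inequality (4), an elementary sign lemma and a scalar estimate. The proof does not solve the observer equations or enumerate the switching instants. It therefore applies to all measurable switching signals and carries over directly to discrete time. Since the observers and the conditions on the gain are unchanged, the design procedure of [8] can be used as it stands, with (7) supplying a bound on the interval width whenever a bound on the output is known.
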